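# Risk-Averse Information Blending: An Asymptotically Optimal Policy and the Logarithmic Rate of Expected Improvement

Claude

*Autonomous unpublished manuscript*

A decision maker with a nondegenerate Gaussian belief about a linear objective takes $K$ noisy linear measurements, with weights in the unit ball, and then solves a robust problem over a posterior confidence ellipsoid. We study her regret relative to perfect information as $K\to\infty$, for a fixed instance and a fixed positive level of risk aversion. For every compact convex feasible set, the optimal regret is $aK^{-1/2}+\Lambda K^{-3/4}+o(K^{-3/4})$, with explicit constants $a$ and $\Lambda$. Both terms are attained by a policy that does not know $K$ and uses only sampled linear optimization problems and one eigenvector computation per step. On polytopes, this policy is within $O(1/K)$ of optimal. In contrast, the expected improvement policy has regret $(\log K)^{-1+o(1)}$ on every polytope that is not contained in a line through the origin. There it needs exponentially more measurements than necessary.

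*Keywords:* optimal learning; robust optimization; value of information; expected improvement; sequential design

## 1. Introduction.

Consider maximizing $c^\top x$ over a nonempty compact convex set $\mathcal X\subset\mathbb R^n$ with $\mathcal X\ne\{0\}$. The leading example is a bounded linear program (LP). The vector $c$ is unknown and has the prior $\mathcal N(\bar c_0,\Sigma_0)$, where $\Sigma_0\succ0$. A decision maker with belief $\mathcal N(\bar c,\Sigma)$ who guards against a confidence ellipsoid of radius $\alpha>0$ secures the value

$$v_\alpha(\bar c,\Sigma)=\max_{x\in\mathcal X}\{\bar c^\top x-\alpha\|x\|_\Sigma\},\qquad \|x\|_\Sigma=\sqrt{x^\top\Sigma x}.\tag{1}$$

We call a maximizer in (1) a *robust solution*.

Before committing, she observes $y_{k+1}=u_k^\top c+w_{k+1}$ for $0\le k<K$. The noises are independent $\mathcal N(0,\sigma_w^2)$ variables, with $\sigma_w>0$. A policy $\pi$, possibly randomized, chooses each $u_k$ in the Euclidean unit ball from past data. Measuring $u$ changes the belief to

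$$\bar c'=\bar c+tb,\qquad \Sigma'=\Sigma-bb^\top,\qquad b=\frac{\Sigma u}{\sqrt{\sigma_w^2+u^\top\Sigma u}},\qquad t\sim\mathcal N(0,1).\tag{2}$$

Defourny, Ryzhov, and Powell [2] introduced this model as *information blending*, with the goal of maximizing $\mathbb E^\pi v_\alpha(\bar c_K,\Sigma_K)$. With $h(c)=\max_{x\in\mathcal X}c^\top x$, this amounts to minimizing the regret

$$R_K^\pi=\mathbb E\,h(c)-\mathbb E^\pi v_\alpha(\bar c_K,\Sigma_K),\qquad R_K^*=\inf_\pi R_K^\pi.\tag{3}$$

Since the dynamic program is out of reach, they propose the expected improvement policy (EI), which maximizes

$$\mathbb K(u)=\mathbb E\,v_\alpha(\bar c',\Sigma')-v_\alpha(\bar c,\Sigma)\tag{4}$$

over the unit sphere. They prove that EI is consistent, and they develop semidefinite relaxations because maximizing (4) is itself hard. Their work leaves open how small the regret can be, whether a tractable policy attains the minimum, and whether EI comes close. We answer these questions for large $K$.

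Almost surely, $h$ has a gradient $x^*=\nabla h(c)$, which is the true optimal solution, and a Hessian $G=\nabla^2h(c)$. Let $\Pi_x$ be the orthogonal projector onto $x^\perp$, and define

$$\Psi(H,x)=\sqrt{\alpha\|x\|}\;\operatorname{tr}\big[(\Pi_xH\Pi_x)^{1/2}\big],\qquad a=\alpha\sigma_w\mathbb E\|x^*\|,\qquad \Lambda=\sigma_w^{3/2}\,\mathbb E\,\Psi(G,x^*).$$

Our contributions are as follows.

(1) For every such $\mathcal X$, with no smoothness assumption,

$$R_K^*=aK^{-1/2}+\Lambda K^{-3/4}+o(K^{-3/4}).\tag{5}$$

(2) An explicit policy, called COV, attains (5) without knowing $K$. It accesses $\mathcal X$ only through linear optimization. On polytopes, $\Lambda=0$, and both $R_K^*$ and $R_K^{\rm COV}$ equal $aK^{-1/2}+O(1/K)$.

(3) On every polytope that is not contained in a line through the origin,

$$R_K^{\rm EI}=(\log K)^{-1+o(1)}.\tag{6}$$

On such an LP, regret $\varepsilon$ therefore costs about $a^2/\varepsilon^2$ measurements under COV and $\exp(\varepsilon^{-1+o(1)})$ under EI. This holds however small $\alpha>0$ is, and with (4) maximized exactly.

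Section 2 reviews related work, and §3 collects basic facts. Section 4 bounds the regret of all policies from below. Sections 5 and 6 define and analyze COV. Section 7 proves (6), and §8 concludes. Two technical proofs are in the appendix.

## 2. Context and related work.

**2.1. Searching and certifying.** When $\alpha>0$, measurements serve two purposes. They *search* for a good decision, and they *certify* it by shrinking its penalty in (1). Certification accounts for the first term of (5). A measurement orthogonal to $x^*$ is lost to certification, at a price of order $K^{-3/2}$. On a curved set, $m$ such measurements leave a search error of order $1/m$. Balancing the two effects gives $m\asymp K^{3/4}$ and the second term.

EI misjudges this tradeoff. One certifying measurement gains about $K^{-3/2}$. At a vertex, one searching measurement gains something only if it alone overturns the incumbent, which is a Gaussian tail event. EI thus stops searching once the incumbent leads by about $\sqrt{\log K}$ one-step standard deviations, and gaps of order $(\log K)^{-1/2}$ remain unresolved.

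**2.2. Literature review.** The closest work is [2], together with the robust ranking and selection model of Ryzhov et al. [17]. Delage and Mannor [3] value a measurement while holding the decision fixed. Appendix A.2 of [2] solves that approximation and suggests that it is inconsistent. The certification term of COV is modeled on that solution, and its forced measurements follow Corollary 3 of [2]. We know of no earlier rate for (3) with $\alpha>0$, either for the optimal policy or for EI.

One-step policies go back to Gupta and Miescke [9] and Frazier et al. [8]. Frazier and Powell [7] explain why a single measurement can be undervalued. Ryzhov [16] and Qin et al. [14] study the oversampling of the incumbent by a different, risk-neutral improvement criterion. Komiyama et al. [11] obtain the order $1/K$ for risk-neutral Bayesian simple regret with finitely many Bernoulli arms. Higbee [10] derives locally optimal two-wave experiments for smooth policy choice. These objectives contain no certification term.

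Our matrix inequalities are of the kind used in optimal design since Elfving [5]. Greedy design for estimation was studied by Wynn [18] and, more recently, by Li and Zhao [12]. Using the posterior dependence between parameter and optimal action is an idea from information-directed sampling (Russo and Van Roy [15]). Aldridge [1] shows that their covariance bounds the value of perfect information, and is exactly twice that value for affine decision rules. Lemma 4(c) below is an approximate, risk-averse form of this fact. Ziliaskopoulos et al. [19] study the curvature that decision boundaries induce in expected LP regret.

## 3. Structural properties of the regret.

Replacing $(c,\mathcal X)$ by $(c/\sigma_w,\sigma_w\mathcal X)$ and rescaling the observations preserves $R_K^\pi$, $a$, and $\Lambda$. We therefore take $\sigma_w=1$.

The letters $C$ and $\kappa$ denote positive constants that depend only on the instance and may change between lines. We write $\zeta$ for an independent standard normal vector. The $\sigma$-field $\mathcal F_k$ is generated by the policy's random seed and the first $k$ observations, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Note that $\Sigma_k\preceq\Sigma_0$ and

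$$Q_k:=\Sigma_k^{-1}=Q_0+\sum_{i<k}u_iu_i^\top,\qquad \operatorname{tr}Q_k\le T_k:=k+\operatorname{tr}Q_0.$$

The function $h$ is convex and Lipschitz, so its distributional Hessian $D^2h$ is a positive semidefinite matrix measure. By Alexandrov's theorem, $h$ has a second-order Taylor expansion at almost every point, with Hessian equal to the density of the absolutely continuous part of $D^2h$ [6, §§6.3–6.4].

For $S\succ0$, let $H(m,S)$ be the integral of the $\mathcal N(m,S)$ density against $D^2h$. This is the Hessian of $m\mapsto\mathbb E\,h(m+S^{1/2}\zeta)$. Integration by parts gives

$$S\,H(m,S)=\mathbb E\big[S^{1/2}\zeta\;\nabla h(m+S^{1/2}\zeta)^\top\big].\tag{7}$$

**Lemma 1.** *Every $\mathcal X$-valued random vector $\hat x$ satisfies $\mathbb E\|\hat x-x^*\|\le C\,[\mathbb E\,c^\top(x^*-\hat x)]^{1/2}$.*

*Proof.* Let $e$ be a coordinate vector and $\varepsilon>0$. Bound one of $h(c\pm\varepsilon e)$ from below using $\hat x$, and the other using $x^*$. This gives

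$$\varepsilon|e^\top(\hat x-x^*)|\le c^\top(x^*-\hat x)+h(c+\varepsilon e)+h(c-\varepsilon e)-2h(c).$$

By (7), $H(\cdot,\Sigma_0)$ is bounded, so the second difference has mean at most $C\varepsilon^2$. Take expectations, optimize over $\varepsilon$, and sum over the coordinates. □

The price of searching will be measured by

$$W(x,Q,T)=\tfrac12\alpha\|x\|\operatorname{tr}(\Pi_xQ)\,T^{-3/2}.$$

**Lemma 2.** *Let $Q\succ0$, $S=Q^{-1}$, $H\succeq0$, and $T>0$.*

*(a) $\frac12\operatorname{tr}(HS)+W(x,Q,T)\ge T^{-3/4}\Psi(H,x)$.*

*(b) If $\operatorname{tr}Q\le T$, then $\alpha\|x\|_S\ge\alpha\|x\|T^{-1/2}+W(x,Q,T)$.*

*Proof.* The trace in the definition of $\Psi$ is the nuclear norm of $H^{1/2}\Pi_x=(H^{1/2}S^{1/2})(Q^{1/2}\Pi_x)$. It is thus at most $[\operatorname{tr}(HS)\operatorname{tr}(\Pi_xQ)]^{1/2}$, and (a) follows from the arithmetic-geometric mean inequality. For $x\ne0$, Cauchy–Schwarz gives

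$$x^\top Sx\ge\frac{\|x\|^4}{x^\top Qx}\ge\frac{\|x\|^2}{T-\operatorname{tr}(\Pi_xQ)}.$$

Convexity of $w\mapsto(T-w)^{-1/2}$ yields (b). □

We will also use the joint continuity of $\Psi$, which holds at $x=0$ because of the factor $\sqrt{\|x\|}$.

## 4. A lower bound for all policies.

**Theorem 1.** *We have $R_K^*\ge aK^{-1/2}-C/K$ and*

$$\liminf_{K\to\infty}K^{3/4}(R_K^*-aK^{-1/2})\ge\Lambda.$$

*Proof.* Consider an experiment that ends with a belief $\mathcal N(m,S)$, where $\operatorname{tr}S^{-1}\le T$ for a deterministic $T$. Let $\hat x$ be a robust solution and $\ell=\mathbb E\,c^\top(x^*-\hat x)$. The regret equals $\ell+\alpha\mathbb E\|\hat x\|_S$. Write $W=W(\hat x,S^{-1},T)$. By Lemmas 1 and 2(b), for $0<\eta<1$ the regret is at least

$$\ell+(a-C\sqrt\ell)T^{-1/2}+\mathbb EW\ \ge\ aT^{-1/2}+(1-\eta)\ell+\mathbb EW-\frac C{\eta T}.\tag{8}$$

Taking $T=T_K$ proves the first claim.

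For the second, take any policy for each $K$, and grant it the extra observation $c+(\eta K^{3/4})^{-1/2}\zeta$ at the end. This cannot increase the regret, because $v_\alpha$ is convex in the mean and nonincreasing in the covariance. Now (8) holds with $T=T_K+n\eta K^{3/4}$, and $S\preceq(\eta K^{3/4})^{-1}I$. In particular, $K^{3/8}(m-c)$ is tight and the regret tends to zero. By Lemma 1, $\hat x\to x^*$ in probability.

We have $\ell\ge\mathbb Er$, where $r=\mathbb E_\zeta h(m+S^{1/2}\zeta)-h(m)\ge0$. For almost every $c$, the remainder

$$h(c+z)-h(c)-z^\top x^*-\tfrac12z^\top Gz$$

is $o(\|z\|^2)$ at the origin and is globally bounded by a multiple of $\|z\|^2$. For such $c$, dominated convergence gives $r=\frac12\operatorname{tr}(GS)+o(K^{-3/4})$, uniformly over bounded values of $K^{3/8}(m-c)$ and $K^{3/4}S$. Lemma 2(a) therefore yields

$$K^{3/4}(r+W)\ge\Psi(G,x^*)-o_{\mathbb P}(1).$$

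The left side is nonnegative, so Fatou's lemma applies. By (8), the lower limit in the theorem is at least $(1-\eta)\Lambda-an\eta/2$. Let $\eta\to0$. □

## 5. An eigenvector policy.

**5.1. Definition.** Let $\varphi_k$ be the posterior density, and put

$$H_k=H(\bar c_k,\Sigma_k),\qquad \rho_k=\operatorname{tr}(\Sigma_kH_k),\qquad \bar x_k=\mathbb E_kx^*,\qquad s_k=\mathbb E_k\|x^*\|_{\Sigma_k}>0.$$

By (7), $\Sigma_kH_k=\operatorname{Cov}_k(c,x^*)$, and hence $\mathbb E_kh(c)=\bar c_k^\top\bar x_k+\rho_k$. Since $\bar x_k$ is feasible in (1),

$$R_k^\pi\le\mathbb E[\rho_k+\alpha s_k].\tag{9}$$

The bound (9) counts the search error roughly twice, so we work with the potential

$$F_k=\tfrac12\rho_k+\alpha s_k.$$

Under any policy, $\varphi_k(z)$ is a martingale for each $z$, and so $H_k$ is a martingale. By (2), $\mathbb E_k\rho_{k+1}=\rho_k-b^\top H_kb$. Concavity of the square root and Cauchy–Schwarz give

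$$\mathbb E_ks_{k+1}\le s_k-\mathbb E_k\frac{(b^\top x^*)^2}{2\|x^*\|_{\Sigma_k}}\le s_k-\frac{(b^\top\bar x_k)^2}{2s_k},$$

with the convention $0/0=0$. Consequently,

$$\mathbb E_kF_{k+1}\le F_k-J_k(u_k),\qquad J_k(u)=\frac12b^\top H_kb+\frac{\alpha}{2s_k}(b^\top\bar x_k)^2.\tag{10}$$

On the unit sphere, $J_k$ is a ratio of quadratic forms. Its maximum $J_k^*$ is attained at a dominant generalized eigenvector of the pair

$$\Big(\operatorname{Cov}_k(c,x^*)\,\Sigma_k+\frac\alpha{s_k}\Sigma_k\bar x_k\bar x_k^\top\Sigma_k,\ \ \Sigma_k+I\Big).$$

**Policy COV.** If $k=i^2$ is a perfect square, measure coordinate number $1+(i\bmod n)$. Otherwise, measure a unit vector that maximizes $J_k$. Approximate maximization is allowed, provided that

$$\mathbb E[J_k^*-J_k(u_k)]\le Ck^{-2}.\tag{11}$$

**Proposition 1.** *Condition (11) can be met with $k^4$ linear optimizations over $\mathcal X$ and one generalized eigenvector computation.*

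*Proof.* Draw $k^4$ independent posterior samples and optimize each. Replace $\mathbb E_k[(c-\bar c_k)x^{*\top}]$, $\bar x_k$, and $s_k$ by sample means, and symmetrize the first matrix of the pair. Each estimate has mean error $O(k^{-2})$. Both the true and the estimated values satisfy $|b^\top\bar x|\le s$, and $(p,s)\mapsto p^2/s$ is Lipschitz on the cone $|p|\le s$. The supremum over $u$ of the error in $J_k(u)$ thus has mean $O(k^{-2})$. □

**5.2. A one-step bound.** Write $|\cdot|$ for the total variation of a matrix measure in the Frobenius norm. The variability of the Hessian under the posterior is measured by

$$\omega_k=\int\varphi_k\,d\big|D^2h-H_k\,dz\big|,\qquad \Omega_k=\int\varphi_k\,d\big|\Sigma_k^{1/2}(D^2h-H_k\,dz)\Sigma_k^{1/2}\big|.$$

For $\lambda>0$, let $\rho_k^\lambda=\operatorname{tr}(P\Sigma_kH_k)$, where $P$ is the spectral projector of $\Sigma_k$ for the eigenvalues above $\lambda$. The next two lemmas are proved in the appendix.

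**Lemma 3.** *Under COV, $H_k\to G$, $\omega_k\to0$, and $\bar x_k\to x^*$ almost surely.*

**Lemma 4.** *For any belief, any $\lambda>0$, and any $0<\varepsilon\le1$, omitting the index $k$:*

*(a) $\Omega\le2\rho$ and $\Omega\le\lambda\omega+4\sqrt{\rho\rho^\lambda}$;*

*(b) $s\le(\|\bar x\|_\Sigma^2+\rho^2)^{1/2}+2\Omega$;*

*(c) $\mathbb E_kh(c)-v_\alpha(\bar c,\Sigma)\le F+\varepsilon^2\rho+C\varepsilon^{-n}\Omega$.*

The coordinate measurements ensure that $\|\Sigma_k\|\le C_0k^{-1/2}$ for a deterministic $C_0$. For $k\ge1$, put

$$\mu_k=1+C_0k^{-1/2},\qquad \gamma_k=2\mu_kJ_k^*,\qquad a_k=\alpha\|\bar x_k\|,\qquad z_k=a_k^{1/2}k^{-3/4}.$$

Here $\gamma_k>0$ because $\mathcal X\ne\{0\}$.

**Proposition 2.** *Under COV, there are random variables $\chi_k\ge0$ such that*

$$F_k\le\frac k3\gamma_k+\frac23a_kk^{-1/2}+\xi_k,\qquad \xi_k:=\frac12\chi_k\sqrt{\gamma_k}-\frac k3(\sqrt{\gamma_k}-z_k)^2.\tag{12}$$

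*They satisfy $\chi_k\sqrt{\gamma_k}\le C\rho_k$ and $\chi_k^2\le C\operatorname{tr}H_k$, and $\limsup_k a_k^{1/2}\chi_k\le\Psi(G,x^*)$ almost surely.*

*Proof.* By the definition of $\gamma$,

$$\Sigma H\Sigma\preceq\gamma I,\qquad \|\Sigma\bar x\|^2\le\gamma s/\alpha.\tag{13}$$

The first inequality gives $\rho\le\sqrt\gamma\operatorname{tr}H^{1/2}\le\sqrt{n\gamma\operatorname{tr}H}$ and $\rho^\lambda\le n\gamma/\lambda$. The second gives $\|\bar x\|_\Sigma^4\le q^3s$, where $q=(\gamma\|\bar x\|^2/\alpha)^{1/3}$.

Suppose $s>q$. Then $\frac34q+\frac14s\ge\max\{\|\bar x\|_\Sigma,q\}$, so Lemma 4(b) yields

$$s\le\tfrac34q+\tfrac14s+E,\qquad E:=\rho\min\{1,\rho/q\}+2\Omega,$$

where the minimum is $1$ if $q=0$. Hence $s\le q+\frac43E$, which also holds when $s\le q$. Define $\chi$ by $\chi\sqrt\gamma=\rho+\frac83\alpha E$. Then

$$F\le(a_k^2\gamma)^{1/3}+\tfrac12\chi\sqrt\gamma.$$

The concave function $z\mapsto(a_kz)^{2/3}$ lies below its tangent at $z_k$. Therefore

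$$(a_k^2\gamma)^{1/3}\le a_kk^{-1/2}+\tfrac23kz_k(\sqrt\gamma-z_k)=\tfrac k3\gamma+\tfrac23a_kk^{-1/2}-\tfrac k3(\sqrt\gamma-z_k)^2.$$

This proves (12). The two bounds on $\chi$ follow from $\Omega\le2\rho$.

By Lemma 3, the sequence $\chi_k$ is almost surely bounded, which settles the last claim on $\{x^*=0\}$. Suppose $x^*\ne0$. Lemma 4(a) with $\lambda=M\sqrt\gamma$ gives

$$\Omega/\sqrt\gamma\le M\omega+C(\operatorname{tr}H)^{1/4}M^{-1/2}.$$

Since $M$ is arbitrary, $\Omega/\sqrt\gamma\to0$. Also $s\to0$ and $\gamma\le\mu_k(\|\Sigma\|^2\|H\|+\alpha s)\to0$, so $\rho/q=O(\gamma^{1/6})\to0$. Thus $E/\sqrt\gamma\to0$. Finally, with $e=\bar x/\|\bar x\|$, (13) gives

$$\rho=\operatorname{tr}(\Sigma H\Pi_{\bar x})+e^\top\Sigma He\le\sqrt\gamma\,\Big(\operatorname{tr}\big[(\Pi_{\bar x}H\Pi_{\bar x})^{1/2}\big]+\frac{\|H\|\sqrt{s/\alpha}}{\|\bar x\|}\Big).$$

The last fraction tends to zero, and Lemma 3 completes the proof. □

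## 6. Asymptotic optimality.

Throughout this section the policy is COV, and $f_k=\mathbb EF_k$.

**Lemma 5.** *(a) If $\mathbb E\xi_k\le C/k$, then $f_K\le aK^{-1/2}+O(1/K)$.*

*(b) If $\mathbb E\xi_k\le(\Lambda/2+o(1))k^{-3/4}$, then $f_K\le aK^{-1/2}+(\Lambda+o(1))K^{-3/4}$.*

*Proof.* Let $d_k=f_k-ak^{-1/2}$. If $k$ is not a square, (10) and (11) give $\mathbb E\gamma_k\le2\mu_k(f_k-f_{k+1}+Ck^{-2})$. Insert this in the expectation of (12). Since $\mathbb Ea_k\le a$ and $k^{-1/2}-(k+1)^{-1/2}\le\frac12k^{-3/2}$, we obtain

$$d_{k+1}\le\Big(1-\frac3{2k\mu_k}\Big)d_k+\frac3{2k}(\mathbb E\xi_k)^++Ck^{-2}.$$

If $k$ is a square, then $d_{k+1}\le d_k+Ck^{-3/2}$.

Let $p_k$ be the product of $1-3/(2i\mu_i)$ over the nonsquares $i<k$. Then $k^{3/2}p_k$ has a positive finite limit. Divide the recursions by $p_{k+1}$ and sum to get

$$d_K\le\tfrac32\,p_K\sum_{2\le k<K}\frac{(\mathbb E\xi_k)^+}{k\,p_{k+1}}+O(1/K).$$

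Part (a) follows from $\sum_{k<K}k^{-1/2}=O(\sqrt K)$. Part (b) follows from $\sum_{k<K}k^{-1/4}\sim\frac43K^{3/4}$. □

**6.1. The case of a linear program.**

**Theorem 2.** *If $\mathcal X$ is a polytope, then $R_K^{\rm COV}$ and $R_K^*$ both equal $aK^{-1/2}+O(1/K)$.*

*Proof.* We verify the hypothesis of Lemma 5(a). Choose a constant $A$ with $z_k\le Ak^{-3/4}$. If $\sqrt{\gamma_k}>2Ak^{-3/4}$, then

$$\xi_k\le\tfrac12\chi_k\sqrt{\gamma_k}-k\gamma_k/12\le C\operatorname{tr}H_k/k,$$

and the right side has mean $O(1/k)$.

Otherwise $\gamma_k\le Ck^{-3/2}$, and we use $\xi_k\le C\rho_k$. The measure $D^2h$ is a finite sum over the edges of $\mathcal X$. An edge with unit direction $\nu$ contributes its length times $\nu\nu^\top$ times surface measure on its normal cone, which lies in $\nu^\perp$. Its contribution to $H_k$ is therefore $\theta\nu\nu^\top$, with

$$\theta\le CV^{-1/2}e^{-\Delta^2/(2V)},\qquad \Delta=\nu^\top\bar c_k,\qquad V=\nu^\top\Sigma_k\nu\ge1/T_k.$$

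By (13), $\theta V^2\le\gamma_k$. Its contribution to $\rho_k$ thus satisfies

$$\theta V\le(\theta V)^{1/4}(\gamma_k/V)^{3/4}\le Ck^{-9/8}V^{-5/8}e^{-\Delta^2/(8V)}\le Ck^{-9/8}(\Delta^2+V+T_k^{-1})^{-5/8}.$$

Let $Y=\nu^\top c$, so that $\mathbb E_kY^2=\Delta^2+V$. By Jensen's inequality, the last factor has mean at most $\mathbb E(Y^2+T_k^{-1})^{-5/8}$. This is $O(k^{1/8})$, because $Y$ has a bounded density. Hence $\mathbb E\xi_k\le C/k$.

Lemma 5(a) now gives $f_K\le aK^{-1/2}+O(1/K)$. Lemma 2(b) gives $\alpha\mathbb Es_K\ge aT_K^{-1/2}$, and so $\mathbb E\rho_K=O(1/K)$. The result follows from (9) and Theorem 1. □

**6.2. General case.**

**Theorem 3.** *For every compact convex $\mathcal X$, both $R_K^{\rm COV}$ and $R_K^*$ equal $aK^{-1/2}+\Lambda K^{-3/4}+o(K^{-3/4})$.*

*Proof.* Maximizing over $\sqrt{\gamma_k}$ in (12) gives $\xi_k\le\frac12\chi_kz_k+\chi_k^2/k$. The sequence $\chi_k$ is bounded in $L^2$, hence uniformly integrable. Proposition 2 and Lemma 5(b) therefore yield

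$$f_K\le aK^{-1/2}+(\Lambda+o(1))K^{-3/4}.\tag{14}$$

To pass from $f_K$ to the regret, we show that $\mathbb E\Omega_K=o(K^{-3/4})$. Put

$$Y_K=K^{3/4}\big[\tfrac12\rho_K+W(x^*,Q_K,T_K)\big],\qquad Z_K=(K/T_K)^{3/4}\,\Psi(H_K,x^*).$$

Lemma 2(b) and (14) give $\limsup\mathbb EY_K\le\Lambda$. Lemma 2(a) gives $Y_K\ge Z_K$. The sequence $Z_K$ is bounded in $L^2$ and converges almost surely to $\Psi(G,x^*)$, whose mean is $\Lambda$. It follows that $\mathbb E(Y_K-Z_K)\to0$ and that $Y_K$ is uniformly integrable.

Fix $M$ and let $\lambda=MK^{-3/4}$. Replacing $Q_K$ by $Q_K+I/\lambda$ lowers all eigenvalues of $\Sigma_K$, and at least halves those above $\lambda$. Lemma 2(a), applied to this matrix, gives

$$Y_K-\tfrac14K^{3/4}\rho_K^\lambda+C/M\ge Z_K.$$

Thus $\limsup K^{3/4}\mathbb E\rho_K^\lambda\le C/M$. By Lemma 4(a),

$$K^{3/4}\Omega_K\le\min\{4Y_K,M\omega_K\}+4\big(2Y_KK^{3/4}\rho_K^\lambda\big)^{1/2}.$$

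The first term tends to zero in $L^1$, by Lemma 3 and uniform integrability. The mean of the second has upper limit at most $CM^{-1/2}$. Since $M$ is arbitrary, $\mathbb E\Omega_K=o(K^{-3/4})$.

Lemma 4(c) and (14) now give

$$\limsup K^{3/4}(R_K^{\rm COV}-aK^{-1/2})\le(1+2\varepsilon^2)\Lambda.$$

Let $\varepsilon\to0$ and apply Theorem 1. □

For example, the unit ball has $\Lambda=(n-1)\sqrt\alpha\,\mathbb E\|c\|^{-1/2}$.

The uncertainty reduction policy of [2, §5] can be assessed with the same tools. It adds one to a smallest eigenvalue of $Q_k$, so $K\Sigma_K\to nI$. By (9) and Lemma 1, its regret is asymptotic to $a\sqrt{n/K}$. It thus needs asymptotically $n$ times the optimal budget.

## 7. Convergence rate of expected improvement.

In this section $u_k$ maximizes (4) over the unit sphere, with any measurable rule for ties.

**Theorem 4.** *Let $\mathcal X$ be a polytope that is not contained in a line through the origin. For all large $K$,*

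$$\frac{\exp(-C\sqrt{\log\log K})}{\log K}\le R_K^{\rm EI}\le C\,\frac{(\log\log K)^2}{\log K}.$$

*The upper bound holds for every compact convex $\mathcal X$.*

Write $L=\sqrt{\log K}$, and let $g(\beta,\Delta)=\mathbb E(\beta t-\Delta)^+$ for $\beta\ge0$. The function $g$ is positively homogeneous, nondecreasing in $\beta$, and nonincreasing in $\Delta$. For $\Delta\ge0$ we have $g(\beta,\Delta)\le\beta e^{-\Delta^2/(2\beta^2)}$, and $g(1,z)=e^{-(1+o(1))z^2/2}$ as $z\to\infty$. By (2),

$$u=y/\|y\|\quad\Longrightarrow\quad |b^\top y|\ge\kappa\|y\|_\Sigma^2/\|y\|.\tag{15}$$

**7.1. The upper bound.** One step changes $v_\alpha$ by at most $C(|t|+\alpha)\|b\|$, so $\mathbb K(u)\le C\|b\|$; compare [2, Proposition 5]. Moreover, $\sum_k\|b_k\|^2\le\operatorname{tr}\Sigma_0$. Hence there is a stopping time in $[K/2,K]$ at which $\max_u\mathbb K(u)\le CK^{-1/2}$. Let $(\bar c,\Sigma)$ be the belief at that time and $\hat x$ a robust solution.

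Measuring along $\hat x$ and keeping $\hat x$ gains at least $\kappa\|\hat x\|_\Sigma^3$, by (15). Thus $\|\hat x\|_\Sigma\le CK^{-1/6}$.

Next, let $y\in\mathcal X-\hat x$ be nonzero, and put $D=\alpha\|y\|_\Sigma-\bar c^\top y$. Measuring along $y$ and keeping the better of $\hat x$ and $\hat x+y$ gains at least

$$g(|b^\top y|,D)\ge\big(\tfrac12L|b^\top y|-D\big)\,\mathbb P(t\ge L/2).$$

For large $K$, $\mathbb P(t\ge L/2)\ge K^{-1/4}$. Simultaneously for all such $y$, therefore,

$$\bar c^\top y+\kappa L\|y\|_\Sigma^2/\|y\|\le\alpha\|y\|_\Sigma+CK^{-1/4}.\tag{16}$$

Take $y=x^*-\hat x$. The vector $Z=\Sigma^{-1/2}(c-\bar c)$ is standard normal, and $c^\top y\le\bar c^\top y+\|Z\|\|y\|_\Sigma$. Using (16) and maximizing over the value of $\|y\|_\Sigma$ gives

$$c^\top y\le C(\alpha+\|Z\|)^2\|y\|/L+CK^{-1/4}.$$

Split the expectation at $\|Z\|^2=C\log L$ and apply Lemma 1:

$$\mathbb E\,c^\top y\le C\,\frac{\log L}L\,(\mathbb E\,c^\top y)^{1/2}+CL^{-2}.$$

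Hence $\mathbb E\,c^\top y\le C(\log L)^2/L^2$. Since $v_\alpha(\bar c_k,\Sigma_k)$ is a submartingale, $R_K^{\rm EI}\le\mathbb E[c^\top y+\alpha\|\hat x\|_\Sigma]$. This proves the upper bound. □

Because variances never increase, (16) and the bound on $\|\hat x\|_\Sigma$ also give

$$\max_{x\in\mathcal X}\|x\|_{\Sigma_K}^2\le\frac C{\sqrt{\log K}}\Big(1+\max_{K/2\le k\le K}\ \max_{x\in\mathcal X}|\bar c_k^\top x|\Big).\tag{17}$$

The martingale $\bar c_k$ is almost surely bounded, so these variances vanish. It follows that $\bar c_k^\top x\to c^\top x$ almost surely, uniformly on $\mathcal X$.

**7.2. Measurements diverted from certification.** Now let $\mathcal X$ be as in Theorem 4, with $M$ vertices. It has an edge $[x_1,x_2]$ with linearly independent endpoints. This is clear for a segment. Otherwise $\mathcal X$ has a two-dimensional face, and the edge lines of a polygon cannot all pass through the origin.

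For vertices $x\ne x_1$, put

$$\nu_x=x_1-x,\qquad \Delta_x=\bar c^\top\nu_x,\qquad V_x=\|\nu_x\|_\Sigma^2,\qquad \beta_x=|b^\top\nu_x|.$$

We omit the subscript when $x=x_2$, and call the vertices other than $x_1,x_2$ *outer*. A step lowers $V_x$ by $\beta_x^2$. In particular, if $\beta_x\ge\kappa V_x$, it raises $1/V_x$ by at least $\kappa^2$.

With $e=x_1/\|x_1\|$, define

$$\tau=1/(e^\top\Sigma e),\qquad U=\operatorname{tr}Q-\tau.$$

Thus $\tau$ is the precision that certifies $x_1$, and $U$ is the remainder. The sequence $\tau_k$ is nondecreasing and at most $T_k$, so each step raises $U$ by at most one.

The matrix $Q^\circ=Q-\tau ee^\top$ is positive semidefinite and has trace $U$. We claim that

$$V\ge\kappa/U,\qquad \|\Sigma e\|\le C\sqrt{1+U}/\tau.\tag{18}$$

For the first bound, take $z=\Pi_e\nu\ne0$. Then $V\ge(\nu^\top z)^2/z^\top Qz\ge\|z\|^2/U$. For the second, write $\tau\Sigma e=e+z$ with $z\perp e$. Since $Q^\circ(e+z)=0$, we have $z^\top Q_0z\le z^\top Q^\circ z=e^\top Q^\circ e\le U$.

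Let $\mathbb K_1(u)=\alpha(\|x_1\|_\Sigma-\|x_1\|_{\Sigma'})$ be the gain from certifying $x_1$. Call step $k$ *quiet* if $x_1$ is a robust solution and

$$\mathbb K(u_k)\le\mathbb K_1(u_k)+M\tau_k^{-3}.$$

At a quiet step, $\mathbb K(u_k)\ge\mathbb K(e)\ge\mathbb K_1(e)$, and measuring $e$ would raise $\tau$ by exactly one. Hence $\tau_{k+1}^{-1/2}\le(\tau_k+1)^{-1/2}+C\tau_k^{-3}$, which implies

$$\tau_{k+1}\ge\tau_k+1-C\tau_k^{-3/2}.$$

Once $\tau$ exceeds a large constant $\tau_*$, a quiet step therefore raises $\tau$ by at least $1/2$ and raises $U$ by at most $C\tau^{-3/2}$. From then on, **all quiet steps together raise $U$ by at most one**.

Call a belief *$\delta$-safe* if $\Delta_x\ge\max\{\delta,2\alpha\sqrt{V_x}\}$ for every vertex $x\ne x_1$.

**Lemma 6.** *There are constants $\tau_*$ and $C_1$ with the following property. If $0<\delta\le1$, $\tau_j\ge\max\{\tau_*,\delta^{-4}\}$, and the beliefs at times $j,\dots,k-1$ are $\delta$-safe, then*

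$$U_k\le U_j+C_1\sqrt{\log k}/\delta.$$

*Proof.* Write a feasible point as $x_1-\sum_x\theta_x\nu_x$, with $\theta_x\ge0$ and $\sum_x\theta_x\le1$. The triangle inequality shows that $x_1$ is a robust solution at a safe belief, and that for all $u$,

$$\max_xg(\beta_x,\tfrac32\Delta_x)\le\mathbb K(u)-\mathbb K_1(u)\le M\max_xg(\beta_x,\tfrac12\Delta_x).\tag{19}$$

Consider a step $i$ that is not quiet. Let $x$ attain the maximum on the right of (19) at $u_i$, and call this maximum $g_*$. Then $g_*>\tau^{-3}$, so for large $\tau$,

$$\delta\le\Delta_x\le6\beta_x\sqrt{\log\tau}.\tag{20}$$

Let $N=\max\{18,2M\}$, and suppose that some unit vector $u'$ makes $|b^\top\nu_x|\ge N\beta_x$. By (19), $\mathbb K(u')\ge g(N\beta_x,\frac32\Delta_x)$. By homogeneity, this is at least $2Mg_*$. By (20) and $\delta\ge\tau^{-1/4}$, it is also at least

$$\beta_x\,g(1,\tfrac12\sqrt{\log\tau})\ge\tau^{-3/8-o(1)}>2\alpha\|x_1\|\tau^{-1/2}\ge2\mathbb K_1(u_i),$$

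provided $\tau_*$ is large. Averaging the two bounds gives $\mathbb K(u')>\mathbb K(u_i)$, a contradiction. By (15), we conclude that $\beta_x\ge\kappa V_x$.

Every step that is not quiet thus has a vertex $x$ with $\beta_x\ge\kappa\max\{V_x,\eta\}$, where $\eta=\delta/\sqrt{\log k}$. After $\lceil1/\eta\rceil$ such steps for a given $x$, we have $V_x\le C\eta$. Each later one lowers $V_x$ by at least $\kappa^2\eta^2$. So there are at most $C/\eta$ such steps in total. □

Near a tie between $x_1$ and $x_2$, the robust solution can move along the edge and (19) no longer applies. The next lemma covers this case.

**Lemma 7.** *Let $K$ be large and $k\le K$. Suppose that, at time $k$,*

$$V\ge L^{-2},\qquad U\le L^3,\qquad \tau\ge L^{21},$$

*and that $\Delta_x\ge\max\{1,2\alpha\sqrt{V_x}\}$ for all outer $x$. Then at least one of the following holds: (i) $\beta_x\ge1/(6L)$ for some outer $x$; (ii) $\beta\ge\kappa V$; (iii) the step is quiet.*

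*Proof.* Assume that (i) fails. Let $\mathbb K_{12}$ be the criterion (4) for the feasible set $[x_1,x_2]$. The argument for (19) shows that this edge contains a robust solution, that $\mathbb K_{12}\le\mathbb K$, and that

$$\mathbb K(u_k)\le\mathbb K_{12}(u_k)+\sum_{x\text{ outer}}g(\beta_x,\tfrac12)\le\mathbb K_{12}(u_k)+K^{-4}.\tag{21}$$

*Step 1: reduction to one variable.* Put $s=\|x_1\|\tau^{-1/2}$. For $0\le\theta\le1$ and $0\le\beta\le\sqrt V$, define

$$\phi(\theta,\beta)=-\theta\Delta-\alpha\sqrt{s^2+\theta^2(V-\beta^2)},$$

$$\Gamma(\beta)=\mathbb E\max_\theta\{\phi(\theta,\beta)+\theta\beta t\}-\max_\theta\phi(\theta,0).$$

The function $\Gamma$ is convex, and $\Gamma(0)=0$. For every unit $u$, we have $V-\beta^2\ge\kappa V$, and (18) gives

$$\|x_1-\theta\nu\|_{\Sigma'}^2=s^2+\theta^2(V-\beta^2)+O(\theta L^{3/2}/\tau+L^3/\tau^2).$$

The same holds for $\Sigma$, with $\beta=0$. Using $|\sqrt A-\sqrt B|\le|A-B|/\sqrt B$, we obtain

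$$|\mathbb K_{12}(u)-\Gamma(\beta)|\le L^3/\tau.\tag{22}$$

From now on, $\beta$ refers to $u_k$, and $\beta'$ refers to the measurement $\nu/\|\nu\|$. By (15), $\beta'\ge\kappa V$. If $\beta>\beta'/12$, then (ii) holds. Assume $\beta\le\beta'/12$. The optimality of $u_k$, (21), (22), and convexity give

$$\Gamma(\beta')\le\Gamma(\beta)+3L^3/\tau\le\Gamma(\beta')/12+3L^3/\tau.$$

Since $s\beta'^2/V\ge\kappa\tau^{-1/2}L^{-2}$ and $\tau\ge L^{21}$, it follows that

$$\Gamma(\beta')\le\tau^{-1/4}\,s\beta'^2/V.\tag{23}$$

*Step 2: the lead $\Delta$ is large.* Let $\theta^*$ maximize $\phi(\cdot,0)$. If $\theta^*\sqrt V\ge s$, keeping $\theta^*$ gives $\Gamma(\beta')\ge\alpha s\beta'^2/(3V)$, contrary to (23). So $\theta^*<s/\sqrt V<1/2$.

The right derivative of $\phi(\cdot,0)$ at $\theta^*$ is then $-\Delta^+$, and the second derivative is everywhere at least $-\alpha V/s$. Let $d=s\beta'/V\le s/\sqrt V$. Keeping the better of $\theta^*$ and $\theta^*+d$ gives

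$$\Gamma(\beta')\ge\frac{s\beta'^2}V\;g\Big(1,\frac{\Delta^+}{\beta'}+\frac\alpha2\Big).$$

By (23), $\Delta\ge\frac12\beta'\sqrt{\log\tau}$. In particular, $\Delta\ge6\beta\sqrt{\log\tau}$ and $\Delta\ge\kappa L^{-2}$.

*Step 3: the step is quiet.* For $S\in\{\Sigma,\Sigma'\}$, convexity of the norm and (18) give

$$\|x_1-\theta\nu\|_S\ge\|x_1\|_S-\theta\,\frac{|x_1^\top S\nu|}{\|x_1\|_S}\ge\|x_1\|_S-C\theta L^{3/2}\tau^{-1/2}\ge\|x_1\|_S-\frac{\theta\Delta}{2\alpha}.$$

Thus $x_1$ is a robust solution, and

$$\mathbb K_{12}(u_k)\le\mathbb K_1(u_k)+g(\beta,\Delta/2)\le\mathbb K_1(u_k)+C\tau^{-9/2}.$$

Together with (21), this proves (iii). □

**7.3. The lower bound.** We construct an event on which the true gap between $x_1$ and $x_2$ is of order $1/L$ and is still unresolved at time $K$.

*Step 1: an early commitment to $x_1$.* Choose $c^\circ$ with $\nu^\top c^\circ=0$ and $\nu_x^\top c^\circ\ge4$ for all outer $x$. For a small constant $\delta_0>0$, fixed below, the event

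$$\{\|c-c^\circ\|<1,\quad 2\delta_0<\nu^\top c<3\delta_0,\quad \nu_x^\top c>3\text{ for outer }x\}$$

has positive probability. On it, (17) shows that almost surely $\tau_k\to\infty$ and the beliefs are eventually $\delta_0$-safe.

With $\ell=\sqrt{\log j}$, let $E_j\in\mathcal F_j$ be the event that, at time $j$,

$$2\delta_0\le\Delta\le3\delta_0,\qquad \Delta_x\ge3\text{ for outer }x,\qquad U\le2C_1\ell/\delta_0,\qquad \max_xV_x\le C_2/\ell.$$

By Lemma 6 and (17), $\liminf_j\mathbb P(E_j)>0$ for a constant $C_2$ that does not depend on $\delta_0$.

Take $j=\lceil L^{22}\rceil$ and $\delta=1/L$, so that $\ell\asymp\sqrt{\log L}$. Condition on $\mathcal F_j$ and suppose that $E_j$ holds. For large $K$, we have $\tau_j\ge j-U_j\ge L^{21}$. By (18), $V_j\ge\kappa\delta_0/\ell$. Here and below, $\Delta_k$ and $V_k$ denote $\Delta$ and $V$ at time $k$.

*Step 2: a near tie.* Let $Y=\nu^\top c$. The sequence $\Delta_j,\dots,\Delta_K,Y$ has conditionally centered Gaussian increments, with predictable variances that sum to $V_j$. Interpolating with independent Brownian bridges embeds it in a Brownian motion. After reversing time, we obtain

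$$\Delta_k=Y+\frac{V_k}{V_j}(\Delta_j-Y)+B(V_k),\qquad j\le k\le K,\tag{24}$$

where $B$ is a standard Brownian bridge on $[0,V_j]$, independent of $Y$. Also define

$$m_k=\mathbb E[c\mid\mathcal F_k,Y]=\bar c_k+\Sigma_k\nu\,(Y-\Delta_k)/V_k.$$

For a large absolute constant $A$ and all large $K$, the following hold together with probability at least $1/2$, given $Y$:

- $|B(r)|\le A\sqrt{r\log\log(10V_j/r)}$ for $0<r\le V_j$;
- $|B(r)|\le A\delta$ for $r\le\delta^2$;
- $|\nu_x^\top(m_k-m_j)|\le1/2$ for all $k\ge j$ and all outer $x$.

These follow, respectively, from the law of the iterated logarithm, Brownian scaling, and Doob's inequality with $V_x\le C_2/\ell\to0$.

Let $\mathcal E$ be the event that $E_j$ and these three statements hold, and that $A'\delta\le Y\le2A'\delta$, where $A'=A+2\alpha+1$. Given $\mathcal F_j$, we have $Y\sim\mathcal N(\Delta_j,V_j)$. Hence

$$\mathbb P(\mathcal E)\ge\kappa\delta e^{-C\ell}.\tag{25}$$

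*Step 3: the outer vertices stay behind.* Work on $\mathcal E$, and consider any $k\in[j,K]$ with $U_k\le L^3$. By (18), $\log\log(10V_j/V_k)=o(\ell)$. For large $K$, (24) therefore gives

$$(\Delta_k-Y)^2/V_k\le C_3\delta_0\ell,\tag{26}$$

where $C_3$ does not depend on $\delta_0$. By Cauchy–Schwarz, $|\nu_x^\top(m_k-\bar c_k)|\le\sqrt{C_2C_3\delta_0}$. We fix $\delta_0$ so that this bound is at most $1/2$. Applying it at times $j$ and $k$ shows that, at time $k$,

$$\Delta_x\ge\tfrac32\ge\max\{1,2\alpha\sqrt{V_x}\}\qquad\text{for all outer }x.\tag{27}$$

*Step 4: the tie is not resolved.* Let $j\le k\le K$, and suppose that $U_i\le L^3$ for $j\le i<k$.

Lemma 7 applies at those times $i$ with $V_i\ge\delta^2$. A step of type (i) lowers some $V_x$ by at least $1/(36L^2)$. A step of type (ii) raises $1/V$ by a constant. So at most $CL^2$ of these steps are not quiet.

At the remaining times, $V_i<\delta^2$, and (24) gives $\Delta_i\ge Y-A\delta\ge(2\alpha+1)\delta$. By (27), these beliefs are $\delta$-safe. By Lemma 6, the corresponding steps raise $U$ by at most $C_1L^2$.

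Thus $U_k\le CL^2\le L^3$. By induction, $U_K\le CL^2$, and (18) gives $V_K\ge\kappa\delta^2$. By (26), $\Delta_K^2/V_K\le C\ell$.

*Step 5: the regret.* By (27), $\bar c_K^\top x$ is maximized at $x_1$ or $x_2$. On $\mathcal E$, therefore,

$$\mathbb E_Kh(c)-v_\alpha(\bar c_K,\Sigma_K)\ge\mathbb E_K\max\{c^\top x_1,c^\top x_2\}-h(\bar c_K)=g\big(\sqrt{V_K},|\Delta_K|\big)\ge\kappa\delta e^{-C\ell}.$$

The left side is nonnegative everywhere. With (25), we obtain $R_K^{\rm EI}\ge\kappa\delta^2e^{-C\ell}$. Since $\delta^2=1/\log K$ and $\ell\asymp\sqrt{\log\log K}$, this completes the proof of Theorem 4. □

## 8. Conclusion.

For large budgets, risk-averse information blending has an explicit optimal regret, up to $o(K^{-3/4})$ on compact convex sets and up to $O(1/K)$ on polytopes. A greedy policy attains it. That policy values a measurement through the posterior distribution of the optimal solution, which also turns the choice of a blend into an eigenvalue problem. Exact expected improvement converges only logarithmically on the LPs covered by Theorem 4, so solving (4) more accurately cannot make it efficient there.

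These results concern a fixed instance and $K\to\infty$. They do not conflict with the good small-budget performance reported in [2]. We have not determined the $1/K$ term of the optimal regret for polytopes, or whether the iterated logarithms in Theorem 4 can be removed.

## Appendix A. Proofs.

**A.1. Proof of Lemma 3.** Let $\mathbb P_z$ be the law of the seed and the observations when $c=z$. By the strong law of large numbers, the coordinate measurements define an $\mathcal F_\infty$-measurable $\hat c$ with $\mathbb P_z(\hat c=z)=1$ for every $z$. In particular, $\bar x_k\to x^*$ by martingale convergence.

Let $\mu$ be a nonnegative measure with $\int\varphi_0\,d\mu<\infty$, and let $\mu'$ be the density of its absolutely continuous part. Define the finite measure $\mathbb M=\int\mathbb P_z\,\varphi_0(z)\,\mu(dz)$. By Bayes' formula, its density with respect to $\mathbb P$ on $\mathcal F_k$ is $\int\varphi_k\,d\mu$.

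Such densities converge $\mathbb P$-almost surely to the density of the absolutely continuous part of $\mathbb M$ on $\mathcal F_\infty$ [4, Theorem 4.3.5]. That density is $\mu'(\hat c)$, because the singular part of $\mu$ confines $\hat c$ to a Lebesgue null set.

Apply this to $\mu=|D^2h-A\,dz|$ for every rational matrix $A$. Almost surely, for all such $A$,

$$\int\varphi_k\,d|D^2h-A\,dz|\to\|G-A\|_F.$$

The left side is at least $\|H_k-A\|_F$, and hence at least $\omega_k/2$. Letting $A\to G$ completes the proof. □

**A.2. Proof of Lemma 4.** Let $f(z)=h(\bar c+\Sigma^{1/2}z)$ and $\bar D=\Sigma^{1/2}H\Sigma^{1/2}$. Then $\operatorname{tr}\bar D=\rho$, and $\Omega$ is the integral of the standard normal density against $|D^2f-\bar D\,dz|$.

(a) For $A\succeq0$, we have $\|A\|_F\le\operatorname{tr}A$, which gives $\Omega\le2\rho$. With $P^\perp=I-P$, we also have

$$\|A-P^\perp AP^\perp\|_F\le2\|AP\|_F\le2\sqrt{\operatorname{tr}A\;\operatorname{tr}(PAP)}.$$

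Apply this to $D^2f$ and to $\bar D$, and use Cauchy–Schwarz. Compressing both to the range of $P^\perp$ changes $\Omega$ by at most $4\sqrt{\rho\rho^\lambda}$. The compressed difference contributes at most $\lambda\omega$, since $\|P^\perp\Sigma^{1/2}\|^2\le\lambda$.

(b) Write $\nabla f(z)=\Sigma^{1/2}\bar x+\bar Dz+r(z)$, so that $\mathbb E\,r(\zeta)=0$ and $Dr=D^2f-\bar D\,dz$. The Maurey–Pisier inequality [13] implies that smooth maps satisfy

$$\mathbb E\|r(\zeta)-\mathbb E\,r(\zeta)\|\le\tfrac\pi2\,\mathbb E\|Dr(\zeta)\|_F.$$

Ornstein–Uhlenbeck smoothing extends it to the present case, where $Dr$ is a measure. Hence $\mathbb E\|r(\zeta)\|\le2\Omega$. The claim follows from $s=\mathbb E\|\nabla f(\zeta)\|$ and $\|\bar D\|_F\le\rho$.

(c) For $\varepsilon\le\theta\le1$, let $\rho(\theta)$ be the integral of the $\mathcal N(0,\theta^2I)$ density against $\operatorname{tr}D^2f$. This density is at most $\varepsilon^{-n}$ times the standard one, so

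$$|\rho(\theta)-\rho|\le\sqrt n\,\varepsilon^{-n}\Omega.$$

Integration by parts gives

$$\frac d{d\theta}\,\mathbb Ef(\theta\zeta)=\mathbb E\,\zeta^\top\nabla f(\theta\zeta)=\theta\rho(\theta).$$

Let $x_\varepsilon=\mathbb E\,\nabla h(\bar c+\varepsilon\Sigma^{1/2}\zeta)\in\mathcal X$. Since $h(z)=z^\top\nabla h(z)$ almost everywhere, we have $\mathbb Ef(\varepsilon\zeta)=\bar c^\top x_\varepsilon+\varepsilon^2\rho(\varepsilon)$. Therefore

$$\mathbb E_kh(c)-\bar c^\top x_\varepsilon=\int_\varepsilon^1\theta\rho(\theta)\,d\theta+\varepsilon^2\rho(\varepsilon)\le\frac{1+\varepsilon^2}2\,\rho+\sqrt n\,\varepsilon^{-n}\Omega.$$

Finally,

$$\|x_\varepsilon\|_\Sigma=\|\mathbb E\,\nabla f(\varepsilon\zeta)\|\le\|\bar x\|_\Sigma+\mathbb E\|r(\varepsilon\zeta)\|\le s+2\varepsilon^{-n}\Omega.$$

Using $x_\varepsilon$ in (1) proves the claim. □
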